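\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,enumitem,natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\QV}{\mathsf{Q}}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\One}[1]{\mathbbm{1}\{#1\}}

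\title{Distribution-free confidence intervals for blurred total variation\\ distance from $\sqrt d$ denoising queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blurred total variation (TV) distance compares two distributions after Gaussian noise has been added to both. It can be bounded from samples without any assumptions, but in dimension $d$ an informative bound may require exponentially many samples. In this work, we study the problem when each distribution is available as a stochastic denoiser, which takes a noisy point and returns a draw from the posterior. We construct confidence intervals for blurred TV, of any fixed length and valid for every pair of distributions on $\R^d$, from $\sqrt d$ queries up to logarithmic factors. The exponent is optimal, even for Gaussians. Finding an event on which the two blurred distributions differ takes order $d$ queries, so the distance can be measured long before any classifier can witness it. We also show that denoising queries give no nontrivial upper bound on unblurred TV.
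\end{abstract}

\noindent\textbf{Keywords:} Distribution-free inference, blurred TV distance, tolerant testing, generative models, restricted Gaussian oracle, stochastic localization.

\section{Introduction}\label{sec:intro}

Let $P$ and $Q$ be unknown distributions on $\R^d$, for example the outputs of two generative models, and suppose we want to report how far apart they are. Write $\psi_h$ for the density of $\cN(0,h^2I_d)$. \citet{hore} propose to report the \emph{blurred total variation distance}
\[
\dtv^h(P,Q):=\dtv(P\ast\psi_h,\,Q\ast\psi_h),
\]
and they construct confidence bounds for it that hold for all $P$ and $Q$. They also prove a curse of dimensionality. By their Theorem~4.1, if $P=Q$ is uniform on the unit ball and $h=d^{-1/2}$, every valid upper bound is nearly trivial until the sample size is exponential in $d$. They leave open whether assumption-free bounds on blurred TV can be of use for high-dimensional generative models.

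Their obstruction is specific to independent samples. A model built on denoising supports a further operation: it can be handed a noisy point and asked for a clean point that could have produced it \citep{xiao}. We determine the dimension dependence of the problem under an exact form of this operation.

\begin{definition}[Denoising query]\label{def:query}
A denoising query to $P$ takes $t>0$ and $\theta\in\R^d$ and returns a fresh draw from
\[
P_{t,\theta}(\dd x)\ \propto\ \exp\bigl(\theta\cdot x-t|x|^2/2\bigr)\,P(\dd x).
\]
This is the law of $X\sim P$ given $X+\xi/\sqrt t=\theta/t$, where $\xi\sim\cN(0,I_d)$. The input $(0,0)$ returns an ordinary sample.
\end{definition}

A procedure may query $P$ and $Q$ adaptively. Following \citet{hore}, its output $\hat U\in[0,1]$ is a \emph{distribution-free upper confidence bound} (DF-UCB) at level $1-\alpha$ if, for all $P$ and $Q$, it is at least the distance in question with probability at least $1-\alpha$. A lower bound (DF-LCB) is defined in the same way.

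\subsection{Denoising queries do not help without blurring}

The hardness of unblurred TV \citep[Theorem~1.1]{hore} persists under this stronger form of access.

\begin{theorem}\label{thm:hard}
Let $\hat U$ be a DF-UCB on $\dtv$ at level $1-\alpha$ that makes finitely many queries almost surely. If $P=Q$ has no atoms, then $\PP\{\hat U=1\}\ge1-\alpha$.
\end{theorem}

\subsection{Blurred TV can be estimated from $\sqrt d$ queries}

After blurring, the distance can be estimated to any accuracy. Our procedure starts by drawing a pilot set of ordinary samples, whose size depends only on $\epsilon$ and $\alpha$. We write $R$ for the diameter of this set. For distributions on the unit ball, $R\le2$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $d\ge1$, $h>0$ and $\epsilon,\alpha\in(0,1/2)$.
\begin{enumerate}[label=(\roman*)]
\item There is a procedure that returns an interval $[\hat L,\hat U]$ of length at most $\epsilon$ with
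\[
\PP\bigl\{\hat L\le\dtv^h(P,Q)\le\hat U\bigr\}\ge1-\alpha\qquad\text{for all distributions $P,Q$ on $\R^d$}.
\]
It makes at most $C_\epsilon\sqrt d\,\log^C(3d+R/h)\log(1/\alpha)$ queries, where $C_\epsilon$ depends only on $\epsilon$.
\item With $\epsilon^{-C}$ in place of $C_\epsilon$, there is a procedure whose output satisfies, for all $P,Q$ and with probability at least $1-\alpha$,
\[
\dtv^h(P,Q)\le\hat U\le\bigl(2\,\dtv^h(P,Q)\bigr)^{1/2}+\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (i) solves a tolerant problem: it separates $\dtv^h\le0.4$ from $\dtv^h\ge0.5$, for instance. With ordinary samples from a finite alphabet, such problems are polynomially harder than testing $P=Q$ \citep{valiant,chan}. Here the two problems have the same exponent.

The usual way to estimate TV is to evaluate the likelihood ratio at sampled points, or to train a classifier. We show that both require order $d$ queries. Our procedure instead measures the \emph{squared} discrepancy between the two denoisers, which is much cheaper to estimate than its direction. It does so along paths that switch at random between $P$ and $Q$, and it recovers TV by varying the switching probability.

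\paragraph{Prior work.}
Definition~\ref{def:query} is the restricted Gaussian oracle of \citet{lee}, introduced for sampling. The closest results on comparing distributions concern the subcube conditioning oracle on $\{0,1\}^d$. There, \citet{ccklw} test uniformity with $\tilde O(\sqrt d)$ queries by a reduction to mean testing, \citet{adar} test equality of two unknown distributions with $\tilde O(d)$ queries, and \citet{kumar} estimate TV with polynomially many queries by evaluating point probabilities. We know of no earlier sublinear bound for estimating the distance between arbitrary distributions with either oracle.

Several of our tools are borrowed. The denoising path is stochastic localization \citep{eldan,elalaoui}. Factorizing a Hellinger integral along a filtration is classical \citep[Chapter~IV]{jacod}. We use the cross-product statistic for high-dimensional means \citep{bai}, path sampling \citep{gelman}, inverse-probability weighting \citep{horvitz}, and a version of Levin's strategy for allocating samples across scales \citep{goldreich}. Lemma~\ref{lem:overlap} is a first-moment argument of Franz--Parisi type; compare \citet{krzakala}.

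\subsection{Our contributions}
\begin{itemize}
\item We construct a DF-UCB and a DF-LCB on blurred TV from $\tilde O(\sqrt d)$ denoising queries. Neither their validity nor their cost relies on smoothness, log-concavity or moments.
\item We prove a structural property of the denoising path. A general posterior can change abruptly, within windows too short to be found by $\sqrt d$ evenly spaced queries. We show that almost all the variation of the likelihood ratio occurs at times that are signaled by one cheap statistic computed later on the path (Theorem~\ref{thm:signal}).
\item We show that order $\sqrt d$ queries are necessary to certify similarity, and that order $d$ queries are necessary to exhibit a distinguishing event.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prop} describes blurred TV along the denoising path. Section~\ref{sec:bounds} constructs the confidence bounds, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

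\section{Properties of blurred TV along the denoising path}\label{sec:prop}

\subsection{From TV to affinities}
Let $p$ and $q$ be the densities of $P\ast\psi_h$ and $Q\ast\psi_h$, and define the affinity $A_\lambda:=\int p^\lambda q^{1-\lambda}$.

\begin{proposition}\label{prop:affinity}
For each $\epsilon>0$ there are finitely many $\lambda_k\in[1/4,3/4]$ and $a_k\in\R$, depending only on $\epsilon$, such that $|1-\dtv^h(P,Q)-\sum_ka_kA_{\lambda_k}|\le\epsilon$ for all $d,h,P,Q$.
\end{proposition}

It therefore suffices to estimate $A_\lambda$ for a given $\lambda\in[1/4,3/4]$, which we now fix. Let $\theta_t=tX+B_t$, where $B$ is a standard Brownian motion independent of $X$. Write $\PP^1$ for the law of this path when $X\sim P$, and $\PP^0$ when $X\sim Q$. The posterior of $X$ at time $t$ is $P_{t,\theta_t}$ or $Q_{t,\theta_t}$. One query thus continues the path, under either law, for as long as we wish.

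On paths up to time $t$, let $\rho_t=\dd\PP^1/\dd\PP^0$, which is a function of $\theta_t$, and let $\GG_t:=\rho_t^\lambda\,\PP^0$. The mass $A(t)$ of $\GG_t$ is nonincreasing in $t$, and $A(T)=A_\lambda$ at $T:=h^{-2}$.

\paragraph{Parameters.}
The letter $C$ denotes universal constants. Given a target accuracy $\epsilon$, set
\[
\ell=C_0\log^2\frac{3d+R/h}{\epsilon},\quad
\gamma=\lceil\ell/\epsilon\rceil^{-C_1},\quad
\eta=\gamma^{10},\quad \kappa=\eta^4,\quad K=\kappa^{-11},\quad D=\sqrt d+\ell,
\]
where first the integer $C_1$ and then $C_0$ is chosen large. A quantity is \emph{negligible} if it is at most $(KD)^Ce^{-\ell}$. By the choice of $C_0$, this is smaller than every inverse power of $KD$ that we use. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

\subsection{One step of the path}\label{sec:step}
We divide the path into steps $[t,t+\tau]$ with $\tau\asymp t/\sqrt d$. Fix the starting state $\theta_t$. Let $\mu^i$ be the posterior law of $\sqrt\tau(X-\theta_t/t)$ under $\PP^i$. After centering and rescaling, the path becomes
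\[
Y_s=sX+B_s,\qquad X\sim\mu^i,
\]
and the step is $0\le s\le1$. Posteriors of $\mu^i$ are again available by denoising queries. Within a step, $\PP^i$ denotes the law of $Y$ and $\F_s$ its natural filtration. We call the step \emph{bounded} if $\mu^0$ and $\mu^1$ are supported in the ball $\{|x|^2\le D\}$. Appendix~\ref{app:global} reduces the analysis to this case.

Let $m^i_s$ be the posterior mean under $\PP^i$, and let $c^i_s$ be the Hilbert--Schmidt norm of the posterior covariance. Put
\[
V_s=|m^1_s-m^0_s|^2,\qquad c_s=c^0_s+c^1_s,\qquad g_s=1+c_s+V_s .
\]
Let $\MM=\lambda\PP^1+(1-\lambda)\PP^0$, which we simulate by first drawing a label $i$. Within a step, $\E$ refers to $\MM$. The posterior probability $\pi_s$ of label $1$ is a continuous martingale with
\[
\pi_0=\lambda,\qquad \dd\qv{\pi}_s=\pi_s^2(1-\pi_s)^2V_s\,\dd s .
\]
Let $M$ be the law of $Y_1$ under $\MM$. The kernel that carries $\GG_t$ to $\GG_{t+\tau}$ is
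\begin{equation}\label{eq:G}
G=\bigl(1-\varphi(\pi_1)\bigr)M,\qquad
\varphi(u):=1-\Bigl(\frac u\lambda\Bigr)^{\lambda}\Bigl(\frac{1-u}{1-\lambda}\Bigr)^{1-\lambda}\asymp(u-\lambda)^2 .
\end{equation}
So $G$ is a kernel we can sample, minus a correction whose mass is of order $\E\qv{\pi}_1$. We write $v:=\E\qv{\pi}_2=\E(\pi_2-\lambda)^2$.

\subsection{Where the likelihood ratio moves}
To simulate the correction we must find the times that carry $\dd\qv{\pi}_s$, and measure $V_s$ there against noise of size $c_s$. Both tasks require queries at a rate of about $g_s$. This rate can be of order $D$, and querying at that rate in every step would cost order $d$ in total.

We choose the rate by looking ahead. Let $X$ be the drift that generated $Y$. Let $X'$ be a posterior draw at $(2,Y_2)$ under the same label. Let $\bar Z$ and $\bar Z'$ be independent averages of $K$ draws from $\mu^1$. Define
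\begin{equation}\label{eq:w}
S=(X-\bar Z)\cdot(X'-\bar Z'),\qquad w=\min\{K(1+|S|),\,70D\}.
\end{equation}

\begin{theorem}\label{thm:signal}
In every bounded step,
\[
\E\int_0^1\mathbbm{1}\bigl\{\MM(w\ge10g_s\mid\F_s)<1/K\bigr\}\,\dd\qv{\pi}_s\ \le\ C\eta v+\beta+\textnormal{negligible},
\]
where $\beta:=\E\int_0^1\One{c^1_0>\eta^{-1}(1+\int_0^sc^1_r\,\dd r)}\,\dd\qv{\pi}_s$.
\end{theorem}

In words, at nearly every time that matters, the rate $w$ is high enough with conditional probability at least $1/K$. This is enough for inverse-probability weighting. The term $\beta$ accounts for steps that start at an unusually noisy moment, and a random shift of the time grid makes it small.

\section{DF-UCB and DF-LCB for blurred TV}\label{sec:bounds}

\subsection{Three basic estimates}
Call a path \emph{admissible} if it is a Brownian motion plus an adapted drift of norm at most $\sqrt D$. This covers paths under $\MM$, and paths whose drift is redrawn at a given time.

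\begin{lemma}\label{lem:basic}
In a bounded step, at a point $(s,Y_s)$ of an admissible path with $s\le2$, we can compute the following estimates. Each guarantee holds w.o.p.
\begin{enumerate}[label=(\roman*)]
\item With $C\ell r$ queries, an estimate $\hat V_r$ with $|\hat V_r-V_s|\le\eta V_s+Cc_s/(\eta r)$.
\item With $C\ell D$ queries, an estimate $\hat g\in[g_s,10g_s]$.
\item With $C\ell D/\eta^2$ queries, an estimate $\hat\pi$ whose log-odds are within $\eta$ of those of $\pi_s$.
\end{enumerate}
\end{lemma}

Parts (ii) and (iii) each cost about $\sqrt d$ queries, so we can afford them only a polylogarithmic number of times along the whole path.

\subsection{Sampling the correction}\label{sec:trial}

\paragraph{A scan.}
Given a path $Y$ and a rate $w$, draw a Poisson process of intensity $\eta^{-2}$ on $[0,1]\times[w/(K^3D),\,w]$. Visit its points $(s,u)$ in increasing order of $s$. At each point compute $\hat V_r$ for $r=r_0,2r_0,4r_0,\dots$, where $r_0=\lceil w/(\eta^2u)\rceil$. Discard the point as soon as $\hat V_r<u$. The point \emph{survives} once it has passed this test at some $r\ge K^4D$.

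At each survivor, compute $\hat g$ and $\hat\pi$. Also compute an estimate $\hat p$ of $p:=\MM(w\ge\hat g\mid\F_s,\hat g)$: simulate \eqref{eq:w} afresh from $(s,Y_s)$, $K^2$ times under each label, and mix the two frequencies with weights $\hat\pi$ and $1-\hat\pi$. The scan is stopped after $K^6D$ queries.

\paragraph{A trial.}
Split $\varphi=\varphi_{\rm s}+\varphi_{\rm b}$ into a small-increment part and a big-increment part. Here $\varphi_{\rm s}(u)=\varphi(u)\chi((u-\lambda)/\gamma)$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
\begin{enumerate}
\item Simulate $Y\sim\MM$, compute $w$ from \eqref{eq:w}, and scan $Y$ at rate $w$.
\item Give each survivor the weight
\[
a=\eta^2\,\hat\pi^2(1-\hat\pi)^2\,\frac{\One{w\ge\hat g}}{\max\{\hat p,1/K\}}.
\]
Attach to it a path $Y'$ that equals $Y$ up to time $s$ and then continues afresh, with label $1$ chosen with probability $\hat\pi$.
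\item For each survivor, scan $Y'$ at rate $70D$. Let $\hat\QV$ be the sum of $\eta^2\hat\pi^2(1-\hat\pi)^2$ over the survivors of this second scan. Compute $\hat\pi_1$ at $(1,Y'_1)$. Then list two weighted points:
\[
Y'_1\ \text{ with weight }\ \frac{a\,\varphi_{\rm b}(\hat\pi_1)}{\max\{\hat\QV,\gamma^3\}},
\qquad\text{a fresh draw from $M$ with weight }\ \tfrac12a\,\varphi_{\rm s}''(\hat\pi).
\]
\item Return at most one listed point, together with the sign of its weight. Each point is chosen with probability $|\text{weight}|/K^4$.
\end{enumerate}
The last step is well defined, since there are at most $K^2$ survivors and each weight is at most $CK\gamma^{-3}$ in absolute value. A \emph{batch} consists of $K^4$ independent trials.

\begin{proposition}\label{prop:batch}
A batch makes at most $K^{13}D$ queries. Let $\tilde J$ be the expected signed counting measure of the points it returns, and let $\bar k$ be their expected number. In a bounded step, define
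\[
\cE=1+\E|S|+\sum_{i=0,1}\E^i\!\int_0^1c^i_s\,\dd s,\qquad
\err=\gamma^{-7}\Bigl(\eta v+\beta+\frac{\cE}{KD}\Bigr).
\]
Then the expected number of queries is at most $K^{13}(\cE+Dv)$, and
\[
\bigl\|\tilde J-\bigl(\varphi_{\rm b}(\pi_1)+\E\varphi_{\rm s}(\pi_1)\bigr)M\bigr\|\le\err,\qquad
\bar k\le C\,\E\varphi(\pi_1)+\err,
\]
where $\|\cdot\|$ is the total variation norm.
\end{proposition}

The small-increment part of the correction is replaced by its mean. A martingale argument shows that this has little cumulative effect.

\subsection{Assembling the steps}\label{sec:run}
Let $b^*=C\log(1/\epsilon)$ and $n_0=\lceil C2^{b^*/2}/\epsilon\rceil$. Draw $n_0$ pilot samples from each distribution, and move the origin to the first of them. Put $t_*=e^{-1}\min\{T,(n_0R)^{-2}\}$ and $N=\lceil400\sqrt d\rceil$.

A \emph{run} draws $\upsilon\sim\mathrm{Unif}[0,1]$. Its time grid consists of the times $t_j=t_*e^{(j+\upsilon)/N}$, $j\ge0$, that are below $T$, followed by $T$. It starts from $\theta_{t_0}\sim\lambda\PP^1+(1-\lambda)\PP^0$, with weight $1$ and a counter $b=0$. Each step has two parts.
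\begin{enumerate}
\item Run six auxiliary batches. Add to $b$ the number of points they return, plus their number of queries divided by $K^{14}D$. If $b>b^*$, stop and output $0$.
\item Run one more batch, which returns $k$ signed points, and reverse their signs. Add one draw from $M$ with sign $+1$. Move to one of these $k+1$ points, chosen uniformly, and multiply the weight by $k+1$ times its sign.
\end{enumerate}
A run that reaches $T$ outputs its weight.

\begin{theorem}\label{thm:run}
For all $P,Q$, a run makes at most $K^{15}D$ queries in expectation, and its output has second moment at most $2^{b^*}$. With probability at least $0.99$ over the pilot, the expected output is within $\epsilon$ of $A_\lambda$.
\end{theorem}

Averaging independent runs and applying Proposition~\ref{prop:affinity} gives Theorem~\ref{thm:main}.

\section{The role of the dimension}\label{sec:lower}

The Gaussian location family already shows that $\sqrt d$ cannot be improved. It also shows that methods based on a witness cannot attain this rate.

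\begin{theorem}\label{thm:lower}
Let $Q=\cN(0,I_d)$ and $h\le1$. There is a universal $c>0$ such that:
\begin{enumerate}[label=(\roman*)]
\item Let $\epsilon\le c$. Suppose that, when $P=Q$, a DF-UCB on $\dtv^h$ at level $3/4$ stops within $n$ queries and reports a value below $\epsilon$ with probability at least $3/4$. Then $n\ge c\sqrt d/\epsilon^2$.
\item Let $P=\cN(a,I_d)$ with $a\sim\cN(0,I_d/d)$. Then $\E\,\dtv^h(P,Q)\ge c$, but every event $E$ chosen from $n$ queries satisfies
\[
\E\bigl[(P\ast\psi_h)(E)-(Q\ast\psi_h)(E)\bigr]\le\tfrac12\sqrt{(n+1)/d}.
\]
\end{enumerate}
\end{theorem}

Thus with $d^{0.6}$ queries, say, and $d$ large, we can estimate the accuracy of the best classifier, although every classifier we can build is close to random guessing.

\section{Discussion}\label{sec:disc}
Denoising queries reduce the cost of assumption-free inference on blurred TV from exponential in $d$ to $\sqrt d$, up to logarithms, and this exponent is exact. Both ingredients are needed: the problem is exponentially hard without the queries, and impossible without the blur.

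The result has three limitations. First, it requires exact posterior draws from both distributions. It applies to comparing two models, and does not remove the obstruction of \citet{hore} for a data set observed only through samples. Second, we have not optimized the powers of the logarithms, and the procedure is not practical as stated. Third, the dependence on $\epsilon$ is polynomial for the affinities and for Theorem~\ref{thm:main}(ii), but we give no polynomial bound on $C_\epsilon$ in Theorem~\ref{thm:main}(i). Whether TV itself can be estimated from $\tilde O(\sqrt d)\,\mathrm{poly}(1/\epsilon)$ queries remains open.

\appendix

\section{Proofs of results from Section~\ref{sec:intro}}

\subsection{Proof of Theorem~\ref{thm:hard}: hardness without blurring}
Partition $\R^d$ into cubes of side $1/k$, and color each cube red or blue by an independent fair coin. Let $P'$ and $Q'$ be $P$ conditioned on red and on blue. Since $P$ has no atoms, both are defined with probability tending to one as $k\to\infty$. They are mutually singular, so under $(P',Q')$ the procedure reports $1$ with probability at least $1-\alpha$.

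A query to $P'$ or $Q'$ can be answered by repeating the same query to $P$ until the answer has the right color. Compare this with the experiment in which every proposal is colored by a fresh coin. In that experiment the accepted answers have exactly their law under $(P,P)$. The two experiments can be coupled until two proposals fall in the same cube. The second experiment makes finitely many proposals, which are almost surely distinct, so this event has probability tending to zero. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the confidence bounds}
Average $C2^{b^*}/\epsilon^2$ independent runs, and abort if the number of queries exceeds twenty times the bound on its expectation. By Theorem~\ref{thm:run} and the inequalities of Chebyshev and Markov, the result is within $2\epsilon$ of $A_\lambda$ with probability at least $0.8$. Take the median of $C\log(1/\alpha)$ independent repetitions, each with its own pilot. This estimates $A_\lambda$ to within $2\epsilon$, with probability $1-\alpha$, from at most $\epsilon^{-C}\sqrt d\log^C(3d+R/h)\log(1/\alpha)$ queries.

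For (i), apply Proposition~\ref{prop:affinity} with $\epsilon/4$, estimate each $A_{\lambda_k}$ to within $\epsilon/(4\sum_k|a_k|)$, and take a union bound. For (ii), let $|\hat A-A_{1/2}|\le\epsilon^2/4$ and put $\hat U=\min\{1,(2-2\hat A+\epsilon^2/2)_+^{1/2}\}$. The claim follows from $1-A_{1/2}\le\dtv^h(P,Q)\le(2-2A_{1/2})^{1/2}$. \qed

\section{Proofs of results from Section~\ref{sec:prop}}

\subsection{Proof of Proposition~\ref{prop:affinity}: reduction to affinities}
We claim that the functions $u^\lambda(1-u)^{1-\lambda}$, $\lambda\in[1/4,3/4]$, span a dense subspace of $C_0(0,1)$. Suppose a finite signed measure $\nu$ annihilates them. The map $\lambda\mapsto\int u^\lambda(1-u)^{1-\lambda}\dd\nu$ is analytic on $0<\operatorname{Re}\lambda<1$, so it vanishes there. On the line $\operatorname{Re}\lambda=1/2$, it is the Fourier transform of the image of $\sqrt{u(1-u)}\,\dd\nu$ under $u\mapsto\log\frac u{1-u}$. Hence $\nu=0$, and the claim follows from the Hahn--Banach theorem.

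Now approximate $\min\{u,1-u\}$ uniformly to within $\epsilon/2$. Substitute $u=p/(p+q)$, multiply by $p+q$, and integrate. \qed

\subsection{Proof of Theorem~\ref{thm:signal}: where the likelihood ratio moves}

Let $\sigma=\inf\{s:\min(\pi_s,1-\pi_s)\le\eta\}$. We will use
\begin{equation}\label{eq:exit}
\MM(\sigma\le1)\le Cv,\qquad \E\bigl[\qv{\pi}_1-\qv{\pi}_{\sigma\wedge1}\bigr]\le C\eta v,\qquad \qv{\pi}_2\le C\ell\ \text{ w.o.p.}
\end{equation}
The first bound is Doob's inequality. The other two hold because the expected quadratic variation remaining after time $s$ is at most $\pi_s(1-\pi_s)$. Also, on the event $\{s\le\sigma\}$ we have $\MM\le\eta^{-1}\PP^i$ on $\F_s$ for both labels.

Put $z=m^1_0$, and let $\Gamma$ be the law of Brownian motion with drift $z$. Define
\[
L^i_s=\frac{\dd\PP^i}{\dd\Gamma}\Big|_{\F_s}=\int e^{(Y_s-sz)\cdot(x-z)-s|x-z|^2/2}\mu^i(\dd x),\qquad
y^i_s=\bigl\|\E^i[(X-z)(X-z)^\top\mid\F_s]\bigr\|_{\HS},
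\]
and $y_s=y^0_s+y^1_s$. Then $\max\{c^i_s,|m^i_s-z|^2\}\le y^i_s\le4D$, and so $g_s\le1+3y_s$. Under $\PP^i$ the process $1/L^i$ is a positive martingale. Hence, for each fixed $r$,
\begin{equation}\label{eq:nodrop}
L^i_s\ge e^{-\ell}L^i_r\ \text{ for all $s\ge r$, w.o.p.\ under $\PP^i$.}
\end{equation}
The next two lemmas concern a single label, which we omit from the notation. They hold for any prior and any center $z$ in the ball.

\begin{lemma}\label{lem:overlap}
Fix $s\le2$, and let $X'$ be a posterior draw at time $s$. Then w.o.p.
\[
s\,(X-z)\cdot(X'-z)\ge\log L_s-\ell\qquad\text{and}\qquad\log L_s\le sy_s+\ell+1 .
\]
\end{lemma}
\begin{proof}
Take $z=0$. Given $(X,B)$, the law of $X'$ has density $L_s^{-1}e^{sX\cdot x}e^{B_s\cdot x-s|x|^2/2}$ with respect to $\mu$. The first inequality therefore fails with conditional probability at most $e^{-\ell}\int e^{B_s\cdot x-s|x|^2/2}\dd\mu$, and this has expectation $e^{-\ell}$.

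Given $\F_s$, the variable $sX\cdot X'$ is bounded by $8D$ and has mean $s|m_s|^2\le sy_s$. By Markov's inequality, w.o.p.\ the first inequality fails with probability at most $1/(KD)$ given $\F_s$. Taking conditional expectations gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:occupation}
W.o.p., for all $s\le1$, we have $\int_0^sy_r\,\dd r\le C\ell^2(\ell+\log^+L_s)$.
\end{lemma}
\begin{proof}
Let $\delta$ range over the powers of two in $[1/D,1]$, of which there are at most $\ell$. Say that there is a $\delta$-\emph{rise} at $r$ if $L_{r+\delta}\ge e^{2\ell}L_r$, and let $p_\delta(r)$ be its probability given $\F_r$.

We first bound $y_r$ by these probabilities. There is an $\F_r$-measurable matrix $\Xi\succeq0$ with $\|\Xi\|_{\HS}=1$ such that $y_r=\E[\Theta\mid\F_r]$, where $\Theta=(X-z)^\top\Xi(X-z)\le4D$. Let
\[
\xi=(Y_{r+\delta}-Y_r-\delta z)/\sqrt\delta,\qquad \Upsilon=\xi^\top\Xi\,\xi-\operatorname{tr}\Xi .
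\]
Under $\Gamma$ the vector $\xi$ is standard Gaussian, so $\Gamma(\Upsilon\ge2\sqrt x+2x\mid\F_r)\le e^{-x}$ \citep[Lemma~1]{laurent}. Taking $x=3\ell$ and changing measure gives $\PP(\Upsilon\ge12\ell\mid\F_r)\le p_\delta(r)+e^{-\ell}$.

Under $\PP$, given $X$ and $\F_r$, the statistic $\Upsilon$ has mean $\delta\Theta$ and variance at most $4\delta\Theta+2$. It therefore exceeds $12\ell$ with probability at least $1/2$ when $\delta\Theta\ge24\ell$. Thus $\PP(\Theta\ge24\ell/\delta\mid\F_r)\le2p_\delta(r)+2e^{-\ell}$. Summing over the dyadic ranges of $\Theta$ gives
\begin{equation}\label{eq:hazard}
y_r\le C\ell+C\ell\sum_\delta p_\delta(r)/\delta .
\end{equation}

Next fix $\delta$ and $r_0\in[0,\delta)$, and put $r_k=r_0+k\delta$. Let $I_k$ indicate a $\delta$-rise at $r_k$. The process $\exp\sum_{k<n}(p_\delta(r_k)/2-I_k)$ is a supermartingale. Hence w.o.p.\ $\sum_{k<n}p_\delta(r_k)\le2\sum_{k<n}I_k+2\ell$ for all $n$.

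Each rise adds at least $2\ell$ to $\log L$. By \eqref{eq:nodrop} at time $0$ and at all the $r_k$, w.o.p.\ at most $\ell$ is lost before the first rise, between two rises, or after the last. So at most $1+\ell^{-1}\log^+L_s$ rises are completed by time $s$. It follows that, w.o.p.,
\[
\sum_{k:\,r_k\le s}p_\delta(r_k)\le C(\ell+\log^+L_s)\qquad\text{for all } s\le1 .
\]
The left side is always at most $D+1$, and its average over $r_0$ is $\int_0^sp_\delta(r)\,\dd r/\delta$. By Fubini's theorem and Markov's inequality, w.o.p.\ the exceptional values of $r_0$ contribute at most $1$ to this average. Inserting the bound into \eqref{eq:hazard} completes the proof.
\end{proof}

Call a time $s$ $\delta$-\emph{calm} if, under both labels, the law of $Y_{s+\delta}-Y_s$ given $\F_s$ is within $\kappa$ of $\cN(\delta z,\delta I_d)$ in TV. Call $s\le1$ \emph{hidden} if it is $\delta$-calm and $\delta y_s\ge\kappa^{-2}$, for some power of two $\delta\in[1/D,1]$. At a hidden time the posterior has large second moments, but the path is unlikely to reveal them.

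\begin{lemma}\label{lem:hidden}
$\E\int_0^1\One{s\textnormal{ is hidden}}\,\dd\qv{\pi}_s\le\eta v+\textnormal{negligible}$.
\end{lemma}
\begin{proof}
Fix $\delta$. We cover the $\delta$-calm times by epochs and bound the contribution of each.

\emph{Step 1: one epoch.} Start at a $\delta$-calm stopping time. Reset the clock, rescale so that $\delta=1$, and normalize $L^0_0=L^1_0=1$. Under $\Gamma$, define
\[
f_s=\E_\Gamma\bigl[\,|L^0_1-1|+|L^1_1-1|\ \big|\ \F_s\bigr],\qquad \zeta=\tfrac12\wedge\inf\{s:f_s\ge\sqrt\kappa\}.
\]
Calmness gives $f_0\le4\kappa$. Up to time $\zeta$ we have $|L^i_s-1|\le\sqrt\kappa$, so $\Gamma,\PP^0,\PP^1$ and $\MM$ are within a factor $2$ of one another on $\F_\zeta$. In particular $\MM(\zeta<1/2)\le8\sqrt\kappa$. The epoch is $[0,\zeta]$.

Let $\mathcal A=\{s\le\zeta:y_s\ge\kappa^{-2}\}$. Lemma~\ref{lem:occupation}, applied to both labels, shows that w.o.p.\ the length of $\mathcal A$ is at most $C\ell^3\kappa^2\le\kappa$.

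Put $H=L^1-L^0$, $\Sigma=L^0_1+L^1_1$ and $v'=\E_\Gamma[H_1^2/\Sigma]$. Since $m^i_s-z$ is the spatial gradient of $\log L^i_s$, up to time $\zeta$ we have
\[
V_s\,\dd s\le C\,\dd\qv{H}_s+CH_s^2\,\dd\qv{L^0}_s .
\]
Write $H=H'+H''$, where $H'$ and $H''$ are the $\Gamma$-martingales with terminal values $H_1\One{\Sigma\le4}$ and $H_1\One{\Sigma>4}$. We bound three terms under $\Gamma$.
\begin{itemize}
\item The variable $H'_1$ is a bounded function of $Y_1$, with second moment at most $4v'$. Its spatial gradient $\nabla H'_s$ is a martingale, bounded on $[0,1/2]$, and $\E_\Gamma|\nabla H'_{1/2}|^2\le2\int_{1/2}^1\E_\Gamma|\nabla H'_s|^2\dd s\le8v'$. By Doob's inequality, $\E_\Gamma\int_{\mathcal A}\dd\qv{H'}\le32\kappa v'+\text{negligible}$.
\item We have $\Sigma\One{\Sigma>4}\le2(|L^0_1-1|+|L^1_1-1|)$. By Cauchy--Schwarz, $(H''_s)^2\le2f_s\,\E_\Gamma[H_1^2/\Sigma\mid\F_s]$. Hence $\E_\Gamma\qv{H''}_\zeta\le2\sqrt\kappa\,v'$.
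\item From any time before $\zeta$, the expected remaining increase of $\qv{L^0}$ up to $\zeta$ is at most $\kappa$. Integration by parts against the running maximum of $H^2$ gives $\E_\Gamma\int_0^\zeta H^2\dd\qv{L^0}\le\kappa\,\E_\Gamma\sup_{s\le\zeta}H_s^2$. This is at most $12\kappa v'$, by Doob's inequality and $H_\zeta^2\le3\,\E_\Gamma[H_1^2/\Sigma\mid\F_\zeta]$.
\end{itemize}
Thus $\E\int_{\mathcal A}V_s\,\dd s\le C\sqrt\kappa\,v'+\text{negligible}$.

Let $u$ be the value of $\pi$ at the start of the epoch. During the epoch, $\pi(1-\pi)\le2u(1-u)$. Over the full unit horizon,
\[
\E\qv{\pi}_1=u^2(1-u)^2\,\E_\Gamma\frac{H_1^2}{uL^1_1+(1-u)L^0_1}\ge u^2(1-u)^2v' .
\]
Therefore $\E\int_{\mathcal A}\dd\qv{\pi}\le C\sqrt\kappa\,\E\qv{\pi}_1+\text{negligible}$.

\emph{Step 2: summing over epochs.} Return to the original clock. Start the first epoch at the first $\delta$-calm time. Start each later epoch at the first $\delta$-calm time at or after the end of the previous one. Calmness is a closed condition, so these are calm stopping times. Denote those in $[0,1]$ by $s_k$. Their epochs cover all $\delta$-calm times in $[0,1]$.

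By Step 1, the times hidden at scale $\delta$ contribute at most $C\sqrt\kappa\,\E\sum_k(\qv{\pi}_{s_k+\delta}-\qv{\pi}_{s_k})$, up to a negligible term. Each epoch has its full length $\delta/2$ with conditional probability at least $1/2$. The number of $s_k$ in a window of length $\delta$ therefore has geometric tails, and w.o.p.\ it is at most $C\ell$ for all windows. Since $\qv{\pi}_2\le D$ surely, the contribution is at most $C\ell\sqrt\kappa\,v+\text{negligible}$. Now sum over $\delta$ and use $C\ell^2\sqrt\kappa\le\eta$.
\end{proof}

\paragraph{Completing the proof.}
By \eqref{eq:exit}, Lemma~\ref{lem:hidden} and the definition of $\beta$, it suffices to consider times $s\le\sigma$ that are not hidden and satisfy $c^1_0\le\eta^{-1}(1+\int_0^sc^1_r\dd r)$. Since $\dd\qv{\pi}_s\le D\,\dd s$, we may also discard an event of negligible probability for each $s$.

We may therefore assume that Lemmas~\ref{lem:overlap} and~\ref{lem:occupation} hold at time $s$ for label $1$. This gives
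\begin{equation}\label{eq:center}
c^1_0\le C\eta^{-1}\ell^3(1+y_s).
\end{equation}
We may also assume that, under either label and given $\F_s$, the following hold with probability at least $1-\kappa^2$: Lemma~\ref{lem:overlap} at time $2$, and \eqref{eq:nodrop} for $r=0$ and $r=s+1$.

If $y_s\le\kappa^{-5}$, then $w\ge10g_s$ surely. Otherwise choose a power of two $\delta$ with $\kappa^{-2}\le\delta y_s<2\kappa^{-2}$, and put $k=1/\delta\ge\kappa^2y_s/2$. Since $s$ is not hidden, it is not $\delta$-calm. So there are a label $i$ and a set $E$ such that the next $\delta$-increment lies in $E$ with probability at least $p_0+\kappa$ under $\PP^i$, where $p_0$ is its probability under $\Gamma$. From now on, probabilities are under $\PP^i$ and conditional on $\F_s$.

Given $X$, the $k$ increments that make up $[s,s+1]$ are i.i.d. With probability at least $\kappa/2$ over $X$, each lies in $E$ with probability at least $p_0+\kappa/2$. Consider the event that at least a fraction $p_0+\kappa/4$ of them lie in $E$. By Hoeffding's inequality, this event has probability at least $\kappa/3$, while its probability under $\Gamma$ is at most $e^{-k\kappa^2/8}$. Consequently $L^i_{s+1}\ge e^{k\kappa^2/16}L^i_s$ with probability at least $\kappa/4$. Combining this with \eqref{eq:nodrop} and Lemma~\ref{lem:overlap}, with probability at least $\kappa/5$,
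\[
(X-z)\cdot(X'-z)\ge\tfrac12\bigl(k\kappa^2/16-3\ell\bigr)\ge\kappa^4y_s/100 .
\]
It remains to replace $z$ by its estimates. By \eqref{eq:center}, $c^1_0\le y_s/\kappa$. Hence
\[
\E^i\bigl[\bigl(S-(X-z)\cdot(X'-z)\bigr)^2\ \big|\ \F_s\bigr]\le\frac{2c^1_0y_s}K+\frac{(c^1_0)^2}{K^2}\le3\kappa^{10}y_s^2 .
\]
By Chebyshev's inequality, $|S|\ge\kappa^4y_s/200$ with probability at least $\kappa/6$, and then $w\ge10g_s$. Label $i$ has posterior probability at least $\eta$. So $\MM(w\ge10g_s\mid\F_s)\ge\eta\kappa/6\ge1/K$. \qed

\section{Proofs of results from Section~\ref{sec:bounds}}

\subsection{Proof of Lemma~\ref{lem:basic}: the basic estimates}
Let $W$ be a random vector with mean $m$ and covariance $\Omega$. The inner product of two independent averages of $r$ copies of $W$ has mean $|m|^2$ and variance $\|\Omega\|_{\HS}^2/r^2+2m^\top\Omega m/r$. So w.o.p.\ the median of $C\ell$ repetitions has error at most
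\begin{equation}\label{eq:cross}
a|m|^2+C\|\Omega\|_{\HS}/(ar)\qquad\text{for every }a\in(0,1].
\end{equation}

\paragraph{Part (i).} Let $W$ be the difference of independent draws from the two posteriors. Then $|m|^2=V_s$ and $\|\Omega\|_{\HS}\le c_s$.

\paragraph{Part (ii).} Since $c_s\le2D$, taking $r=CD$ in \eqref{eq:cross} estimates $V_s$ to within $(1+V_s)/100$. To estimate $c^i_s$, take $W=\frac12(X-X')(X-X')^\top$ for two posterior draws $X,X'$. Then $|m|=c^i_s$. For independent copies, $0\le W\cdot W'\le4D^2$, so $\|\Omega\|_{\HS}^2\le\E(W\cdot W')^2\le4D^2(c^i_s)^2$. Hence $r=CD$ estimates $(c^i_s)^2$ to within $(1+(c^i_s)^2)/100$. Let $\hat g$ be three times the resulting estimate of $g_s$.

\paragraph{Part (iii).} Put $U(x)=Y_s\cdot x-s|x|^2/2$ and $\Psi(a)=\log\int e^{aU}\dd\mu^i$. It suffices to estimate $\Psi(1)$ to within $\eta/2$ for each label. The tilt of $\mu^i$ by $e^{aU}$ is the query $(as,aY_s)$.

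Choose one uniform $a$ from each of $r$ equal subintervals of $[0,1]$, query there, and average the values of $U$. This estimate is unbiased for $\int_0^1\Psi'=\Psi(1)$. Its variance is at most $I/r+I^2/r^2$, where $I=\Psi'(1)-\Psi'(0)$. By convexity, $I\le\Psi(2)-2\Psi'(0)$.

Write $Y_s=B_s+b$ with $|b|\le2\sqrt D$. Since $\E\int e^{2B_s\cdot x}\dd\mu^i\le e^{4D}$, w.o.p.\ $\Psi(2)\le CD$. A Gaussian tail bound for $B_s\cdot m^i_0$ gives $-\Psi'(0)\le CD$ w.o.p. Thus $r=CD/\eta^2$, followed by a median of $C\ell$ repetitions, suffices. \qed

\subsection{Proof of Proposition~\ref{prop:batch}: sampling the correction}
We may generate the Poisson points on $[0,1]\times[0,70D]$, independently of the path, and then restrict them. Their expected number is $70D/\eta^2$. So w.o.p.\ every estimate in a trial satisfies Lemma~\ref{lem:basic}. By Bernstein's inequality we also have $|\hat p-p|\le C\eta\max\{p,1/K\}$ w.o.p. All weights are bounded and $\cE\ge1$, so negligible terms are absorbed into the stated bounds.

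\paragraph{Step 1: cost.}
By Lemma~\ref{lem:basic}(i), a point with $u>2V_s$ is discarded once $r\ge Cc_s/(\eta u)$. No point costs more than $C\ell K^4D$ queries. Integrating over $u$, the expected cost of the points before $\sigma$, given $Y$ and $w$, is at most
\begin{equation}\label{eq:cost}
C\ell\eta^{-2}\int_0^{\sigma\wedge1}\bigl(\ell\eta^{-2}(w+c_s)+K^4D\,V_s\bigr)\dd s .
\end{equation}
Before $\sigma$ we have $V_s\,\dd s\le4\eta^{-2}\dd\qv{\pi}_s$. By \eqref{eq:exit}, the quantity \eqref{eq:cost} is therefore at most $K^5D$ w.o.p. Bernstein's inequality for Poisson sums now shows that, w.o.p.,
\begin{equation}\label{eq:nocap}
\text{a scan of $Y\sim\MM$, at any rate $w\le70D$, processes every point before $\sigma$.}
\end{equation}

Take expectations in \eqref{eq:cost}, using $\E w\le K\cE$ and $\E\int_0^{\sigma\wedge1}c_s\dd s\le\cE/\eta$. Add $K^6D\,\MM(\sigma\le1)$ for the points after $\sigma$. The first scan thus costs at most $CK^6(\cE+Dv)$ in expectation. Each survivor costs at least $K^4D$ queries in the first scan, and at most $2K^6D$ queries afterwards. Multiplying by the $K^4$ trials gives the bound on the expected cost. The worst-case bound follows in the same way from the cap on a scan, and holds in any step.

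\paragraph{Step 2: the first scan.}
Let $\Lambda(\dd s,\dd Y)=\dd\qv{\pi}_s\,\MM(\dd Y)$, a measure on times and paths in $[0,1]$ with mass at most $v$. Let $\tilde\Lambda$ be the expected measure of the pairs $(s,Y')$, weighted by $a$.

Consider an ideal scan that has no cap, keeps exactly the points with $0<u\le V_s$, and uses the exact $\pi_s$ and $p$. It uses the same $\hat g$, which we may regard as computed at every point. Given $\F_s$ and $\hat g$, the indicator $\One{w\ge\hat g}$ has mean $p$, and the continuation $Y'$ is independent of $w$. Hence the ideal measure has density $\E[\min\{1,Kp\}\mid\F_s]$ with respect to $\Lambda$. By Theorem~\ref{thm:signal}, it is within $C\eta v+\beta$ of $\Lambda$.

Now compare the actual scan with the ideal one. Only points with $w\ge\hat g\ge g_s$ receive weight. At such points $V_s\le w$ and $c_s\le w$, so $|\hat V_r-V_s|\le\eta V_s+C\eta u$ for all $r\ge r_0$. The scans differ in four ways.
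\begin{itemize}
\item Points with $|u-V_s|\le C\eta V_s$ may be misclassified. Their expected weight is at most $C\eta v$.
\item Weights and label probabilities have relative error $C\eta$. This contributes at most $C\eta v$.
\item Points with $u<w/(K^3D)$ are omitted. Their expected weight is at most $\E w/(K^2D)\le\cE/(KD)$.
\item Points after $\sigma$ may be lost to the cap. By \eqref{eq:exit} and \eqref{eq:nocap}, this contributes at most $C\eta v$.
\end{itemize}
Therefore
\begin{equation}\label{eq:Lambda}
\|\tilde\Lambda-\Lambda\|\le C\bigl(\eta v+\beta+\cE/(KD)\bigr).
\end{equation}

\paragraph{Step 3: small increments.}
We have $|\varphi_{\rm s}''|\le C$ and $|\varphi_{\rm s}'''|\le C/\gamma$. By It\^o's formula, $\frac12\int\varphi_{\rm s}''(\pi_s)\dd\Lambda=\E\varphi_{\rm s}(\pi_1)$. So the fresh draws from $M$ have expected signed measure $\E\varphi_{\rm s}(\pi_1)\,M$, up to an error of at most $C\|\tilde\Lambda-\Lambda\|+C\eta v/\gamma$. Their expected absolute weight is at most $C\E\qv{\pi}_1+C\|\tilde\Lambda-\Lambda\|$.

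\paragraph{Step 4: big increments.}
Replacing $\tilde\Lambda$ by $\Lambda$, and then $\hat\pi_1$ by $\pi_1$, costs at most $C\gamma^{-3}(\|\tilde\Lambda-\Lambda\|+\eta v)$. Here we use that $\varphi_{\rm b}$ is $C$-Lipschitz in the log-odds.

The path marginal of $\Lambda$ is $\QV\,\MM$, where $\QV=\qv{\pi}_1$. The rate $70D$ exceeds $g_s$ at all times. So the comparison in Step 2, together with \eqref{eq:nocap} and the variance of a Poisson sum, gives
\[
\E\bigl[\,|\hat\QV-\QV|\ \big|\ Y\bigr]\le C\eta(1+\QV)+C\bigl(\QV-\qv{\pi}_{\sigma\wedge1}\bigr)\qquad\text{w.o.p.}
\]
Replacing $\hat\QV$ by $\QV$ costs at most $\gamma^{-6}\,\E[\QV\,\varphi_{\rm b}(\pi_1)|\hat\QV-\QV|]$. By \eqref{eq:exit} and $\E\varphi_{\rm b}(\pi_1)\le Cv$, this is at most $C\gamma^{-6}\ell^2\eta v$.

We are left with the weight $\varphi_{\rm b}(\pi_1)\min\{1,\QV/\gamma^3\}$ under $\MM$. If $\varphi_{\rm b}(\pi_1)\ne0$, then $|\pi_1-\lambda|\ge\gamma$. The exponential martingale inequality gives $\MM(|\pi_1-\lambda|\ge\gamma,\ \QV\le\gamma^3)\le2e^{-1/(2\gamma)}$, which is negligible. So the remaining measure is $\varphi_{\rm b}(\pi_1)M$, up to a negligible term.

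The errors in Steps 3 and 4 add up to at most $\err$, by \eqref{eq:Lambda}. The bound on $\bar k$ follows from $\E\qv{\pi}_1\le C\E\varphi(\pi_1)$. \qed

\subsection{Proof of Theorem~\ref{thm:run}: assembling the steps}\label{app:global}

\paragraph{Step 1: cost and second moment.}
There are at most $N\ell$ steps. The auxiliary batches make at most $b^*K^{14}D+6K^{13}D$ queries in total. Given the current state, the main batch has the same law as an auxiliary batch. This proves the bound on the expected cost.

The count $k$ is binomial with mean $\bar k$, so $\E(1+k)^2\le e^{3\bar k}$ and $\E2^{-k}\le e^{-\bar k/2}$. The increment $\Delta$ of the counter is independent of $k$ and satisfies $\E2^{-\Delta}\le e^{-3\bar k}$. Hence $(\text{weight})^2\,2^{-b}$ is a supermartingale, from any starting state. This proves the bound on the second moment.

Let $F_j(\theta,b)$ be the expected output from time $t_j$, starting with weight $1$, and set $F_j=0$ for $b>b^*$. We have shown that $|F_j|\le\bar F:=2^{b^*/2}$ everywhere.

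\paragraph{Step 2: reduction to bounded steps.}
Call the state at $t_j$ \emph{good} if $\eta\le\rho_{t_j}\le1/\eta$ and $\int e^{N|x|^2/8}\dd\mu^i\le e^{d+\ell}$ for both labels. On good states, $\GG_{t_j}\le\eta^{-1}\PP^i$.

Under $\PP^i$, the vector $\sqrt t(X-\theta_t/t)$ is standard Gaussian, and $\tau/t\le2/N$. So the moment condition for label $i$ fails with $\PP^i$-probability at most $e^{-\ell}$. When $\rho_t$ is outside $[\eta,1/\eta]$, we have $\GG_t\le\eta^{1/4}(\PP^0+\PP^1)$. Removing each path at its first state that is not good therefore removes total $\GG$-mass at most $3\eta^{1/4}\le\gamma$.

At a good state, $\int_{|x|^2>D}e^{4|x|^2}\dd\mu^i\le e^{-20D}$. Every query in a step has the form $(as,aY_s)$ with $a\in[0,1]$ and $s\le2$. Let $Y$ be admissible, and let $U$ be as in the proof of Lemma~\ref{lem:basic}. Then
\[
\int_{|x|^2>D}(1+|x|^2)e^{aU}\dd\mu^i\le\int_{|x|^2>D}(1+e^{B_s\cdot x})e^{3|x|^2}\dd\mu^i .
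\]
The right side is a submartingale with mean at most $2e^{-20D}$, so w.o.p.\ it stays below $e^{-18D}$. By Jensen's inequality, w.o.p.\ $\int_{|x|^2\le D}e^{aU}\dd\mu^i\ge e^{-6D}$ for all $a$ and $s$.

Hence conditioning $\mu^0$ and $\mu^1$ on the ball has a negligible effect on the law of a batch. Its effect on $M$, $G$, $\pi_s$, and the posterior means and covariances is negligible as well. We may therefore apply Proposition~\ref{prop:batch} at good states.

\paragraph{Step 3: summing the one-step quantities.}
For a function $f$ of the step and its starting state, write $\mathcal S(f)=\E_\upsilon\sum_j\int_{\text{good}}f\,\dd\GG_{t_j}$. We claim that
\begin{equation}\label{eq:sums}
\mathcal S(v)\le C,\qquad \mathcal S(\cE)\le C\ell D/\eta,\qquad \mathcal S(\beta)\le C\ell\eta .
\end{equation}
Let $\bar m^i_t,\bar c^i_t,\bar V_t$ be the posterior quantities before rescaling, so that for example $c^i_s=\tau\bar c^i_{t+s\tau}$. We use two facts:
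\begin{equation}\label{eq:facts}
\int_{t_*}^T\!\!\int\bar V_t\,\dd\GG_t\,\dd t\le\frac2{\lambda(1-\lambda)},\qquad
\E^i|\bar m^i_{t'}-\bar m^i_t|^2=\int_t^{t'}\E^i(\bar c^i_r)^2\dd r\le\frac dt .
\end{equation}
The first holds because, under $\PP^0$, the process $\rho_t^\lambda$ has drift $-\frac12\lambda(1-\lambda)\rho_t^\lambda\bar V_t$. The second holds because the posterior mean is a martingale whose diffusion matrix is the posterior covariance \citep[Section~2]{klartag}, and because $\E^i|X-\bar m^i_t|^2\le\E^i|X-\theta_t/t|^2=d/t$.

\emph{The sum of $v$.} By \eqref{eq:G} with horizon $2\tau_j$, we have $\int v\,\dd\GG_{t_j}\le C(A(t_j)-A(t_j+2\tau_j))$. The intervals $[t_j,t_j+2\tau_j]$ have bounded overlap, so the sum is at most $C$.

\emph{The sum of $\cE$.} Given $\F_2$ and the label, $S$ is the inner product of two i.i.d.\ vectors. Its second moment is the squared Hilbert--Schmidt norm of their second-moment matrix. Hence
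\[
\E^i|S|\le C\bigl(\E^i|m^i_2-m^i_0|^2+V_0+\E^ic^i_2+c^1_0\bigr).
\]
For any function $f\ge0$, the random shift gives $\E_\upsilon\sum_j\tau_jf(t_j)\le C\int f(t)\,\dd t$. The same holds with $t_j+2\tau_j$ in place of $t_j$ if we omit the last step, where $\cE\le CD$ anyway. By the first fact in \eqref{eq:facts}, $\mathcal S(V_0)\le C$.

For the other terms, use $\GG\le\eta^{-1}\PP^i$ and split $[t_*,T]$ into at most $\ell$ ranges $[t,et]$. By the second fact, on each range the squared increments of the mean sum to at most $C(t/N)(d/t)\le C\sqrt d$. The covariance terms sum to at most $C\int_t^{3t}\E^i\bar c^i_r\,\dd r\le C\sqrt d$, by Cauchy--Schwarz. The constant term sums to at most $N+1$.

\emph{The sum of $\beta$.} Since $u^2(1-u)^2\le1-\varphi(u)$, the measure $\dd\qv{\pi}_s\,\dd\MM\,\dd\GG_{t_j}$ is dominated by $\bar V_t\,\dd\GG_t\,\dd t$. The latter measure does not depend on $\upsilon$ and has bounded mass.

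Fix $t$ and the path. The last grid time $a$ before $t$ has density at most $N/a$, and its step has length $\tau\le2a/N$. Put $I(a)=\int_a^t\bar c^1_r\,\dd r$. At good states, and up to the negligible errors of Step 2, the event in the definition of $\beta$ implies $I(a)\le2D$ and $\tau\bar c^1_a>(1+I(a))/(2\eta)$. By Markov's inequality, its probability over $\upsilon$ is at most
\[
4\eta\int_{\{I(a)\le2D\}}\frac{\bar c^1_a}{1+I(a)}\,\dd a\le4\eta\log(1+2D).
\]
This proves \eqref{eq:sums}.

Let $W$ denote the expected number of queries in a batch. By \eqref{eq:sums} and Proposition~\ref{prop:batch},
\begin{equation}\label{eq:errsum}
\mathcal S(\err')\le\gamma,\qquad\text{where }\ \err':=\err+W/(K^{14}D).
\end{equation}

\paragraph{Step 4: a reference process.}
Define positive measures $\nu_j$ on histories of the state and the counter. Start from $\GG_{t_0}$ with $b=0$. In each step, move the state by $G$ and independently increase the counter by $\Delta$, without stopping at $b^*$. Remove a history as soon as it reaches a state that is not good. Write $\nu_{\rm end}$ for the measure at time $T$. By Step 2, its mass is within $\gamma$ of $A_\lambda$. All bounds below are averaged over $\upsilon$.

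The increment $\Delta$ is a sum of independent variables in $[0,2]$. By Proposition~\ref{prop:batch}, its mean is at most $C(\E\varphi(\pi_1)+\err')$. The kernel $G$ has mass $1-\E\varphi(\pi_1)$. So for a small universal $c>0$, the $\nu_j$-integral of $\exp(cb-\sum_{k<j}\err'_k)$ is nonincreasing in $j$. Markov's inequality and \eqref{eq:errsum} give
\[
\nu_{\rm end}(b>b^*)\le e^{1-cb^*}+\nu_{\rm end}\Bigl(\sum_k\err'_k>1\Bigr)\le e^{1-cb^*}+\gamma .
\]
Since $F_{\rm end}=\One{b\le b^*}$, we obtain
\begin{equation}\label{eq:end}
|\nu_{\rm end}F_{\rm end}-A_\lambda|\le e^{1-cb^*}+2\gamma .
\end{equation}

\paragraph{Step 5: telescoping.}
Let each kernel now include the independent update of the counter. The construction of a run gives $F_j=(M-\tilde J)F_{j+1}$. At a good state, \eqref{eq:G} and Proposition~\ref{prop:batch} yield
\[
|F_j-GF_{j+1}|\le\bigl|\operatorname{Cov}_M(\varphi_{\rm s}(\pi_1),F_{j+1})\bigr|+\bar F\,\err
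\le C\gamma\sqrt{v\operatorname{Var}_MF_{j+1}}+\bar F\,\err .
\]
The second inequality uses $\varphi_{\rm s}(u)^2\le C\gamma^2(u-\lambda)^2$. Moreover, $|MF_{j+1}-F_j|\le\bar F\bar k$, and $M-G$ has mass at most $Cv$. Hence
\[
\operatorname{Var}_MF_{j+1}\le GF_{j+1}^2-F_j^2+C\bar F^2(v+\err).
\]
Integrate this against $\nu_j$ and sum over $j$. The first two terms telescope, up to $\bar F^2$ times the removed mass. So $\sum_j\nu_j(\operatorname{Var}_MF_{j+1})\le C\bar F^2$. By Cauchy--Schwarz, \eqref{eq:sums} and \eqref{eq:errsum},
\begin{equation}\label{eq:telescope}
|\nu_0F_0-\nu_{\rm end}F_{\rm end}|\le\sum_j\nu_j|F_j-GF_{j+1}|+\bar F\gamma\le C\bar F\gamma .
\end{equation}

\paragraph{Step 6: the start.}
By exchangeability and Markov's inequality, with probability at least $0.99$ over the pilot, both $P$ and $Q$ give mass at most $C/n_0$ to $\{|x|>R\}$. On this event,
\[
1-A(t_0)\le\dtv^{1/\sqrt{t_0}}(P,Q)\le C/n_0+R\sqrt{t_0}\le C/n_0 .
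\]
The starting law of the run exceeds $\GG_{t_0}$ by a positive measure of mass $1-A(t_0)$. Combining this with \eqref{eq:end} and \eqref{eq:telescope}, the bias of a run is at most
\[
C\bar F(\gamma+1/n_0)+e^{1-cb^*}.
\]
Choosing the constants in $b^*$, $n_0$ and $\gamma$, in this order, makes it at most $\epsilon$. \qed

\section{Proofs of results from Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}: lower bounds}
For $P=\cN(a,I_d)$, the query $(t,\theta)$ returns a draw from $\cN\bigl(\frac{a+\theta}{1+t},\frac{I_d}{1+t}\bigr)$. It can be answered from one ordinary sample $X\sim P$, by returning $(X+\theta+\sqrt t\,\xi)/(1+t)$. So $n$ queries can be simulated from $n$ samples.

\paragraph{Part (i).}
Draw $a$ uniformly from $\{\pm C\epsilon/\sqrt d\}^d$. With $\Phi$ the standard normal distribution function,
\[
\dtv^h(P,Q)=2\Phi\bigl(|a|/(2\sqrt{1+h^2})\bigr)-1\ge\epsilon .
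\]
By validity, under each such $P$ the procedure reports a value below $\epsilon$ with probability at most $1/4$. The mixture of the laws $P^n$ must therefore be at TV distance at least $1/2$ from $Q^n$. For an independent copy $a'$ of $a$, its $\chi^2$-divergence from $Q^n$ is
\[
\E e^{n\,a\cdot a'}-1\le\exp\bigl(n^2|a|^4/(2d)\bigr)-1 .
\]
This forces $n\ge c\sqrt d/\epsilon^2$.

\paragraph{Part (ii).}
The first claim follows from the formula for $\dtv^h$ above. Given $n$ samples, $a$ has law $\cN(\hat a,I_d/(n+d))$, where $\E|\hat a|^2=n/(n+d)$. The posterior average of $P\ast\psi_h$ is therefore $\cN(\hat a,(1+h^2+\frac1{n+d})I_d)$. Its Kullback--Leibler divergence from $Q\ast\psi_h$ is at most $|\hat a|^2/2+1/(4d)$. Pinsker's and Jensen's inequalities give the result. \qed

\end{document}
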